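# FDP control for smooth random fields without resampling: the size of the Simes test

Claude

*Autonomous unpublished manuscript*

## Abstract

Post hoc bounds on the false discovery proportion (FDP) that rest on the Simes inequality are conservative for smooth images, and resampling is used to recover the loss. In this article we show that, asymptotically, the loss hardly depends on the covariance. We consider the $t$-fields of several contrasts in a linear model with smooth Gaussian noise, finely sampled on a large domain in $\mathbb R^D$. We prove that the joint error rate of the Simes thresholds at nominal level $\lambda$ is asymptotically at most $\kappa\lambda/\{(1-\lambda)(1+\kappa\lambda)\}$. It is at least $\kappa\lambda$ if there is one contrast or the sample size grows. The constant $\kappa$ is explicit and depends only on $D$ and the degrees of freedom. In large samples it is $1/e$ for $D=2$ and $0.308$ for $D=3$. The noise may be non-stationary and long-range dependent, and the number of subjects may stay fixed.

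For $D=3$, large samples and $95\%$ confidence, this has three consequences. All-resolutions inference can be run at nominal level $0.144$. The bootstrap threshold of Davenport, Thirion and Neuvial eventually lies between $0.144$ and $0.163$. No valid template chosen without knowledge of the smoothness can reach $0.167k/m$ at an intermediate rank $k$.

## 1 Introduction

A brain imaging study fits one linear model at each of a very large number of voxels, and its conclusions concern regions picked out after looking at the results. Post hoc inference (Goeman and Solari, 2011) justifies this by bounding the number of false discoveries in all sets at once. Its standard implementation is all-resolutions inference (ARI; Rosenblatt et al., 2018; Goeman et al., 2019). At confidence $1-\alpha$, ARI compares the $m$ ordered $p$-values with the thresholds $\lambda k/m$ of Simes (1986), taking $\lambda=\alpha$.

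For smooth images this choice is markedly conservative. Blanchard et al. (2020) therefore tune $\lambda$ by permutation, so that the joint error rate of the thresholds is $\alpha$; see also Hemerik et al. (2019) and Blain et al. (2022). Davenport et al. (2022) extended the calibration to several contrasts in the linear model by means of the residual bootstrap. They proved its validity for a fixed set of voxels and found substantial gains in power. In all of this work the calibrated $\lambda$ is an unknown functional of the covariance. The theory does not say how large it is, or why linear thresholds are hard to improve on.

Results on the size of the Simes test concern other regimes. Clarke and Hall (2009) showed that light-tailed moving averages on a fixed lattice behave like independent statistics, and described when clusters of exceedances appear. Finner et al. (2007) treated exchangeable statistics. For two-sided Gaussian tests with any correlation, Wei (2026) bounded the size by $e\lambda$. Zhang (2026) proved the bound $\lambda$ at small levels for a fixed number of tests, and found that finitely many nearly identical statistics can give a limiting ratio below one. No bound that covers independent statistics can allow $\lambda>\alpha$. Random field theory does exploit smoothness (Worsley, 1994; Friston et al., 1994; Perone Pacifico et al., 2004), but it works with maxima or cluster sizes, whose distributions depend on that smoothness.

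In this work we determine the size of the Simes test on a smooth field, and find that the smoothness cancels. The reason can be seen for a single peak with $p$-value $p_0$. Near the peak the field is a paraboloid, so the volume on which $p\le t$ is proportional to $\{\log(t/p_0)\}^{D/2}$. Wider peaks are proportionally rarer, and because the thresholds are linear the two effects offset each other. Only the shape of the paraboloid remains, and it determines $\kappa$.

At the levels used in practice, a crossing can also be produced by several clusters of different sizes together. Our main tool is an inequality that controls such crossings uniformly over the distribution of cluster sizes (Theorem 3.3). We combine it with a Poisson limit for $t$-fields that holds however the number of subjects compares with the volume. The shape of high excursions and their Poisson limits are classical ideas (Aldous, 1989; Berman, 1992; Cao, 1999; see Cheng et al., 2026, for refinements). As far as we know, the constant $\kappa$, the crossing inequality and their consequences for post hoc inference are new. Proofs are given in the Appendix.

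## 2 Notation and general framework

### 2.1 Random fields on a lattice

Let $\mathcal V$ be a finite subset of $\eta\mathbb Z^D$, where $0<\eta\le1$. Let $O\subset\mathbb R^D$ be an open set containing all points within distance $1$ of $\mathcal V$. We think of the correlation length as the unit of distance, so that a smoother image has a smaller $\eta$. We write $\epsilon$ for a centred Gaussian field on $O$ with unit variance and correlation function $\rho$, and $\Lambda(x)$ for the covariance matrix of $\nabla\epsilon(x)$. Lebesgue measure is denoted by $\mathrm{Leb}$.

### 2.2 Linear model framework

At each $x\in\mathcal V$ we observe $Y_n(x)=X_n\beta(x)+E_n(x)\in\mathbb R^n$. The design $X_n$ is fixed, and $\nu=n-\operatorname{rank}X_n$. The components of $E_n$ are independent copies of $\epsilon$, multiplied by a common unknown positive function of $x$.

Given estimable contrasts $c_1,\dots,c_L$, we test $c_l^T\beta(x)=0$ with the usual $t$-statistic $T_l(x)$. Its $p$-value is $p_l(x)=\Psi(|T_l(x)|)$, where $\Psi(v)=\mathbb P(|t_\nu|\ge v)$. The $m$ hypotheses are indexed by $\mathcal H=\{1,\dots,L\}\times\mathcal V$, and the $m_0\ge1$ true ones by $\mathcal N$. The null volume is $\mathrm{Vol}=\eta^Dm_0$.

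By an orthogonal change of basis in $\mathbb R^n$, the null statistics have the joint law of

$$T_l(x)=\frac{Z_l(x)}{|W(x)|/\sqrt\nu},\qquad Z_l=\langle \mathbf n_l,\tilde Z\rangle. \tag{1}$$

Here the $L$ components of $\tilde Z$ and the $\nu$ components of $W$ are independent copies of $\epsilon$. The $\mathbf n_l$ are unit vectors whose inner products are the correlations between the estimated contrasts. We allow $\nu=\infty$, which stands for known variance and $T_l=Z_l$.

### 2.3 Bounds on the false discovery proportion

Let $p_{(k:\mathcal N)}$ be the $k$th smallest null $p$-value. We study the joint error rate

$$J(\lambda)=\mathbb P\big(p_{(k:\mathcal N)}\le\lambda k/m_0\text{ for some }1\le k\le m_0\big),$$

which is the size of the Simes test of $\mathcal N$. The linear template $\lambda k/m$ has joint error rate $J(\lambda m_0/m)\le J(\lambda)$.

Let $N(t)$ be the number of null $p$-values that are at most $t$, and put $R(t)=N(t)/(m_0t)$. Then $\mathbb ER(t)=1$ and

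$$J(\lambda)=\mathbb P\big(\lambda R(t)\ge1\text{ for some }0<t\le\lambda\big). \tag{2}$$

The ARI bound at nominal level $\lambda$ on the number of false discoveries in $S\subset\mathcal H$ is

$$\overline V_\lambda(S)=\min_{1\le k\le m}\Big(\big|\{(l,x)\in S:\ \hat m\,p_l(x)>\lambda k\}\big|+k-1\Big).$$

Here $\hat m$ is the largest $i\in\{0,\dots,m\}$ such that $p_{(m-i+k)}>\lambda k/i$ for all $1\le k\le i$. The bound is non-increasing in $\lambda$.

### 2.4 Assumptions

We consider sequences of models, with the index suppressed. The numbers $D$, $L$, $q>0$ and $C_0$ are fixed. Everything else may vary, including $\rho$, $\nu$, $\mathcal N$ and $\lambda$.

**Assumption 1.**

a) The derivatives of $\rho$ of order up to two in each argument are continuous and bounded by $C_0$, and $1-\rho(x,y)^2\ge\min(1,|x-y|^2)/C_0$.

b) $|\rho(x,y)|+|\nabla_x\rho(x,y)|\le C_0(1+|x-y|)^{-q}$, and $\nu\ge\nu_0:=D+\lceil4D/q\rceil$.

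c) $|\langle\mathbf n_l,\mathbf n_{l'}\rangle|\le1-1/C_0$ for $l\ne l'$.

d) The null voxels of contrast $l$ are $\Omega_l\cap\eta\mathbb Z^D$ for a bounded set $\Omega_l$. For $0<r\le1$, the $r$-neighbourhood of $\bigcup_l\partial\Omega_l$ has Lebesgue measure at most $C_0r\,\mathrm{Vol}$.

**Assumption 2.** $\lambda/\mathrm{Vol}\to0$, $\ \limsup\lambda<1$, and $\eta\,\Psi^{-1}(\lambda/m_0)\to0$.

Neither stationarity nor positive dependence is assumed. Correlations may decay like any power of the distance, and for $q\ge4D$ every $\nu>D$ is allowed. Part d) bounds the ratio of surface to volume of the null region, and implies that $\mathrm{Vol}$ is bounded away from zero.

Assumption 2 covers a fixed level on a growing domain, as well as a small level on a fixed domain. Its last condition says that the lattice resolves peaks of the Bonferroni height. For $\nu=\infty$ it reads $\eta^2\log(m_0/\lambda)\to0$.

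## 3 Clusters of small $p$-values in the linear model

### 3.1 The cluster process

Put $a=D/2$ and $b=(\nu-D)/2$. For $y>0$ define the *profile*

$$h(y)=\frac{\Gamma(a+b+1)}{\Gamma(a+1)\Gamma(b+1)}\,(1-y^{1/b})_+^a\quad(\nu<\infty),\qquad h(y)=\frac{\{\log(1/y)\}_+^a}{\Gamma(a+1)}\quad(\nu=\infty).$$

It integrates to one. On $(0,1)$ the function $yh(y)$ rises from $0$ to a single maximum, at a point $y_0$, and then falls to $0$. The maximum is

$$\kappa_{D,\nu}=\frac{\Gamma(a+b+1)}{\Gamma(a+1)\Gamma(b+1)}\,\frac{a^ab^b}{(a+b)^{a+b}},\qquad \kappa_{D,\infty}=\frac{a^ae^{-a}}{\Gamma(a+1)}. \tag{3}$$

We write $\kappa=\kappa_{D,\nu}$. We have $\kappa<1$ because $h$ is strictly decreasing on $(0,1)$, and $\kappa_{D,\nu}\to\kappa_{D,\infty}$ as $\nu\to\infty$ by Stirling's formula.

**Definition 3.1.** A *cluster measure* is a measure $\Pi$ on the parameters $\omega_l\ge0$, $d_l>0$ of the functions $H(y)=\sum_{l=1}^L\omega_lh(y/d_l)$, such that

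$$\int\max_ld_l\,d\Pi<\infty\qquad\text{and}\qquad\int\sum_l\omega_ld_l\,d\Pi=1.$$

It is *simple* if $\Pi$-almost everywhere at most one $\omega_l$ is non-zero. Given a Poisson process $(U_i,H_i)$ with intensity $\mathrm{Leb}\otimes\Pi$, where $U_i>0$, we set

$$\mathcal X(\tau)=\sum_iH_i(U_i/\tau),\qquad\mathcal R(\tau)=\mathcal X(\tau)/\tau,\qquad\tau>0.$$

Each point represents one cluster. The variable $U_i$ encodes the height of its peak, and $H_i$ describes how its volume grows as the threshold is relaxed.

### 3.2 Convergence results

Crossings occur near the level $t=\Psi(u)$ at which the expected number of clusters is of order $\lambda$. Under Assumptions 1 and 2 we can choose $u$ so that

$$\mathrm{Vol}\cdot u^Dt=\lambda,\qquad u\to\infty,\qquad\eta u\to0; \tag{4}$$

see Section C.2.

**Theorem 3.2.** *(Convergence to the cluster process.) Suppose that Assumption 1 and (4) hold, with $\nu$ finite and $\lambda<1$. Every subsequence has a further subsequence along which $\nu\to\nu_\infty\le\infty$, $\lambda\to\lambda_\infty$, and the following holds for some cluster measure $\Pi$ built on the profile of $\nu_\infty$. Put $\mu=(1-D/\nu_\infty)^{-1}$. For any finitely many $\theta_i\ge0$ and $\tau_i>0$,*

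$$\frac1\lambda\log\mathbb E\exp\Big(-\lambda\sum_i\theta_iR(t\tau_i^\mu)\Big)\to-\iint\Big(1-e^{-\sum_i\theta_iH(U/\tau_i)/\tau_i}\Big)\,dU\,d\Pi. \tag{5}$$

*If $L=1$ or $\nu_\infty=\infty$, then $\Pi$ is simple. If $\nu_\infty=\infty$ and $\det\Lambda(x)$ does not depend on $x$, then $\Pi$ is a mass $1/\omega$ at the function $\omega h$, where $\omega=\lim\,(2\pi)^a(\det\Lambda)^{-1/2}$.*

When $\lambda_\infty>0$, (5) says that the finite-dimensional distributions of $R(t\tau^\mu)$ converge to those of $\mathcal R(\lambda_\infty\tau)$. In general $\Pi$ depends on the covariance, the contrasts and the null regions. The next result does not.

**Theorem 3.3.** *(Crossing inequality.) For every cluster measure and every $0<\lambda<1$,*

$$\mathbb P\Big(\sup_\tau\mathcal R(\tau)\ge1/\lambda\Big)\le\frac{\kappa\lambda}{(1-\lambda)(1+\kappa\lambda)}.$$

*If the measure is simple, then also $\mathbb P(\sup_\tau\mathcal R(\tau)>1/\lambda)\ge\kappa\lambda$.*

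The increments of $\mathcal X$ are dependent, so the ballot theorem behind the Simes equality does not apply to it. However, each single value $\mathcal X(\tau)$ has the law of a compound Poisson process at time $\tau$. This determines the occupation measure that appears when upcrossings are counted in the manner of Rice's formula.

## 4 Joint error rate control for smooth fields

### 4.1 The joint error rate

We can now state our main result.

**Theorem 4.1.** *Under Assumptions 1 and 2, with $\kappa=\kappa_{D,\nu}$,*

$$J(\lambda)\le(1+o(1))\,\frac{\kappa\lambda}{(1-\lambda)(1+\kappa\lambda)}.$$

*If $L=1$ or $\nu\to\infty$, then also $J(\lambda)\ge(1-o(1))\,\kappa\lambda$. In these cases $J(\lambda)\sim\kappa\lambda$ whenever $\lambda\to0$.*

For stationary noise and growing samples, the whole null distribution of the Simes statistic has a limit that depends only on the dimension. Let $\Gamma_1<\Gamma_2<\cdots$ be a Poisson process of rate one, and define

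$$G_D(\lambda)=\mathbb P\bigg(\sup_{\tau>0}\frac{\sum_i\{\log(\tau/\Gamma_i)\}_+^{D/2}}{\Gamma(D/2+1)\,\tau}\ge\frac1\lambda\bigg).$$

**Theorem 4.2.** *Suppose that Assumptions 1 and 2 hold with $\lambda\in(0,1)$ fixed, that $\nu\to\infty$, and that $\det\Lambda(x)$ does not depend on $x$. Then $J(\lambda)\to G_D(\lambda)$. The function $G_D$ is continuous on $(0,1)$, and strictly increasing where it is below one.*

Neither theorem requires any relation between the growth of $\nu$ and that of $m$.

### 4.2 Post hoc bounds without resampling

For $0<\alpha<1$, the upper bound of Theorem 3.3 equals $\alpha$ at

$$\lambda_\alpha=\frac{2\alpha}{\kappa'+\sqrt{\kappa'^2+4\alpha^2\kappa}},\qquad\text{where }\kappa'=\kappa+\alpha(1-\kappa). \tag{6}$$

**Corollary 4.3.** *If Assumptions 1 and 2 hold with $\lambda=\lambda_\alpha$, then*

$$\liminf\,\mathbb P\big(|S\cap\mathcal N|\le\overline V_{\lambda_\alpha}(S)\text{ for all }S\subset\mathcal H\big)\ge1-\alpha.$$

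It therefore suffices to run ARI with $\lambda_\alpha$ in place of $\alpha$. No feature of the covariance has to be estimated.

### 4.3 The limit of the bootstrap threshold

Davenport et al. (2022) take i.i.d. covariates with a bounded density and more than two moments. Their noise is i.i.d., independent of the covariates, with positive variances and finite fourth moments. It need not be Gaussian. For the linear template of size $m$, their threshold $\lambda^*_{\alpha,n,B}$ is the $\alpha$-quantile of $\min_kmp_{(k)}/k$ over $B$ residual bootstrap samples.

**Corollary 4.4.** *Let $\kappa=\kappa_{D,\infty}$ and $\alpha<\kappa$. Consider a sequence of such models with $\eta^Dm\to\infty$ and $\eta^2\log m\to0$. Suppose that the noise correlation and the large-sample correlations of the contrasts satisfy Assumption 1, with $\nu=\infty$ and with $\mathcal H$ in place of $\mathcal N$. Then for every $\delta>0$ and all but finitely many of the models,*

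$$\lambda_\alpha-\delta\le\lambda^*_{\alpha,n,B}\le\alpha/\kappa+\delta$$

*with probability tending to one as $B\to\infty$ and then $n\to\infty$. If $\det\Lambda(x)$ does not depend on $x$, the interval can be replaced by $G_D^{-1}(\alpha)\pm\delta$.*

### 4.4 The choice of template

A template is a sequence of thresholds $t_k$, and it fails if $p_{(k:\mathcal N)}\le t_k$ for some $k$. One might hope to gain by spending the error rate on fewer ranks. If the template is not adapted to the smoothness, little can be gained even by spending it all on one rank.

**Proposition 4.5.** *Consider one contrast, null everywhere, on a cube of $m$ voxels, with finite $\nu\to\infty$. Let $k\to\infty$ and $k/m\to0$. For every $\lambda\in(0,1)$ there are bandwidths for which white noise smoothed by a Gaussian kernel satisfies Assumptions 1 and 2 and*

$$\liminf\,\mathbb P\big(p_{(k)}\le\lambda k/m\big)\ge1-e^{-\kappa_{D,\infty}\lambda}.$$

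## 5 Numerical values

The table evaluates (3) and (6) for $\nu=\infty$. Each interval is $[\lambda_\alpha,\alpha/\kappa]$, rounded outwards. Its left end is an asymptotically valid nominal level, and no level beyond its right end is.

| $D$ | $\kappa_{D,\infty}$ | $\alpha=0.05$ | $\alpha=0.1$ |
|---|---|---|---|
| 1 | 0.484 | [0.097, 0.104] | [0.183, 0.207] |
| 2 | 0.368 | [0.124, 0.136] | [0.227, 0.272] |
| 3 | 0.308 | [0.144, 0.163] | [0.259, 0.325] |

The degrees of freedom matter little: $\kappa_{3,20}=0.334$. For $D=3$ and $\alpha=0.05$, the thresholds $0.144k/m$ are valid at all ranks together. By Proposition 4.5, the threshold $0.167k/m$ can fail at a single rank.

## 6 Discussion

For smooth, finely sampled images, the gain from calibrating the linear template comes almost entirely from the dimension of the image. Davenport et al. (2022) observed that their bootstrap usually beats ARI, but that ARI can catch up when half of the hypotheses are false. Corollary 4.3 combines the two sources of power, since $\lambda_\alpha$ accounts for smoothness and $\hat m$ for the amount of signal.

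Our results are asymptotic. We give no rate and report no simulations, and we expect convergence to be slow, as is usual for Gaussian extremes.

The resolution condition matters, and its failure makes the procedure liberal. On a lattice so coarse that the null $p$-values are independent, $J(\lambda)=\lambda$. Kernel-smoothed data are defined between the voxels (Telschow and Davenport, 2023), so the statistics can be evaluated on a finer lattice before $\lambda_\alpha$ is used. The bounds then concern the smoothed signal on that lattice.

Correlations that do not decay, such as those due to a global factor, are not covered on growing domains. Non-Gaussian noise is treated only in the order of limits of Corollary 4.4. In these situations resampling retains its role.

## Appendix A Further theory for random fields

In Appendices A and B, $\nu$ is finite and $T_l$, $p_l$ are defined on all of $O$ by (1). The letter $C$ denotes constants that do not change along the sequence of models and do not depend on the cut-off $K$ used below. We call a variable $V$ *subgaussian* if $\mathbb Ee^{V^2/C}\le C$.

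### A.1 Bounds that are uniform in the degrees of freedom

Fix $x\in\mathcal V$. For any of our fields write $\epsilon^\perp(y)=\epsilon(y)-\rho(x,y)\epsilon(x)$. This field is independent of $\epsilon(x)$, vanishes at $x$, and has gradient $\nabla\epsilon(x)$ there. By Assumption 1a its gradient is Lipschitz in $L^2$. Kolmogorov's continuity theorem and Gaussian concentration then show that the supremum and the $\frac12$-Hölder seminorm of $\nabla\epsilon^\perp$ on $\{|y-x|\le\frac12\}$ are subgaussian.

Let $\mathbf e=W(x)/|W(x)|$. Given the values of all fields at $x$, the fields $Z_l^\perp$ and $\langle\mathbf e,W^\perp\rangle$ are independent copies of $\epsilon^\perp$.

For a threshold $v\ge1$, define

$$A_l=Z_l^2-\frac{v^2}\nu|W|^2,\qquad Q_l=\frac{Z_l^2+|W|^2}\nu,\qquad\xi_l=\frac{A_l}{2Q_l}=\frac\nu2\,\frac{T_l^2-v^2}{\nu+T_l^2}.$$

Thus $|T_l|\ge v$ if and only if $A_l\ge0$. With $\rho=\rho(x,y)$,

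$$A_l(y)=\rho^2A_l(x)+2\rho\Big\{Z_l(x)Z_l^\perp(y)-\frac{v^2}\nu\langle W(x),W^\perp(y)\rangle\Big\}+Z_l^\perp(y)^2-\frac{v^2}\nu|W^\perp(y)|^2. \tag{7}$$

At each point, $|W|^2/(Z_l^2+|W|^2)$ has the $\mathrm{Beta}(\nu/2,1/2)$ law and is independent of $Q_l$. Hence $\xi_l$ is independent of $Q_l$, with density proportional to

$$(1-2\xi/\nu)^{\nu/2-1}(1+2\xi/v^2)^{-1/2},\qquad-v^2/2<\xi<\nu/2. \tag{8}$$

**Lemma A.1.** *Let $v\ge1$ and $\mathcal E=\{|T_l(x)|\ge v\}$.*

1. *$\Psi(v)\ge e^{-Cv^2}$, and $\Psi(rv)\le Cr^{-\nu_0}\Psi(v)$ for $r\ge1$.*
2. *Given $\mathcal E$, the variable $M=(v^{-1}+\nu^{-1/2})\max_{l'}|Z_{l'}(x)|$ is subgaussian, and each $A_{l'}(x)_+$ has bounded moments of every order.*
3. *$\mathbb P(|T_{l'}(y)|\ge v\mid\mathcal E)\le C\{v\min(1,|x-y|)\}^{-\nu_0}$ for all $l'$ and $y$.*
4. *There is a constant $\delta_0>0$ such that $\mathbb P(|T_l(y)|\ge v\text{ for some }|y-x|\le\delta_0/v)\le C\Psi(v)$.*

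*Proof.* (1) The first bound follows from $\Psi(v)\ge\mathbb P(|W(x)|^2\le2\nu)\,\mathbb P(|Z_l(x)|\ge\sqrt2v)$. For $z\ge1$, the ratio of the $t_\nu$ density at $rz$ to that at $z$ is at most $\{1+(r^2-1)/(\nu+1)\}^{-(\nu+1)/2}$. This is non-increasing in $\nu$, so it is at most $Cr^{-\nu_0-1}$. Integrating over $z\ge v$ gives the second bound.

(2) All fields are evaluated at $x$. By Jensen's inequality and part 1,

$$\mathbb E\big[e^{Z_l^2/(4v^2)}\mid\mathcal E\big]\le\big\{\mathbb Ee^{Z_l^2/4}/\Psi(v)\big\}^{1/v^2}\le C.$$

Also $Z_l^2/\nu\le Q_l$, and $Q_l$ is independent of $\mathcal E$. Each $Z_{l'}-\langle\mathbf n_l,\mathbf n_{l'}\rangle Z_l$ is Gaussian and independent of $\mathcal E$. Together these facts show that $M$ is subgaussian.

The second factor in (8) is decreasing, so $\mathbb P(\xi_{l'}>z\mid\xi_{l'}\ge0)\le(1-2z/\nu)_+^{\nu/2}\le e^{-z}$. Since $A_{l'}=2\xi_{l'}Q_{l'}$, the unconditional $k$th moment of $(A_{l'})_+$ is at most $C_k\Psi(v)$. Divide by $\mathbb P(\mathcal E)=\Psi(v)$.

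(3) Let $\sigma^2=1-\rho(x,y)^2$ and $w=\sigma v$. By Assumption 1a it suffices to prove the bound $Cw^{-\nu_0}$ for $w\ge1$. Write $Z_{l'}^\perp(y)=\sigma Z'$ and $W^\perp(y)=\sigma W'$, so that $Z'$ and $W'$ are standard Gaussian. Put $\chi=|W'|/\sqrt\nu$ and $\zeta=\sqrt\nu\,\langle\mathbf e,W'\rangle/|W'|$. The variable $\zeta$ has bounded moments, and $\chi$ is independent of $\zeta$, $Z'$ and the values at $x$.

On $\mathcal E$ we have $v|W(x)|/\nu\le M$ and $\sigma|Z_{l'}(x)|\le M\min(w,\sqrt\nu)$. So by (7), $A_{l'}(y)\ge0$ implies

$$w^2\chi^2\le A_{l'}(x)_++2M|Z'|\min(w,\sqrt\nu)+Z'^2+2w\chi M|\zeta|.$$

The last term is at most $w^2\chi^2/2+2M^2\zeta^2$. Hence $\chi^2\le\Theta\min(w,\sqrt\nu)/w^2$, where $\Theta$ is independent of $\chi$ and has bounded moments given $\mathcal E$.

Chernoff's bound gives $\mathbb P(\chi^2\le z)\le(ez)^{k/2}$ for every $k\le\nu$. If $\nu\ge2\nu_0$, apply this with $k=2\nu_0$ and $z=\Theta/w$. Otherwise apply it with $k=\nu_0$ and $z=\Theta\sqrt{2\nu_0}/w^2$.

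(4) Take $\delta_0\le\frac12$ so small that $\rho(x,y)\ge\frac12$ for $|y-x|\le\delta_0$. Let

$$V=2\sup_{|y-x|\le1/2}\big(|\nabla Z_l^\perp(y)|+|\nabla\langle\mathbf e,W^\perp(y)\rangle|\big).$$

This variable is subgaussian and independent of the values at $x$. For $|y-x|\le\delta_0/v$ we have

$$|Z_l(y)|/\rho\le|Z_l(x)|+\delta_0V/v,\qquad|W(y)|/\rho\ge|W(x)|-\delta_0V/v.$$

An exceedance at such a $y$ therefore implies $|Z_l(x)|+\delta\ge w$, where now $w=v|W(x)|/\sqrt\nu$ and $\delta=\delta_0V(v^{-1}+\nu^{-1/2})$. For a standard Gaussian $Z$ and fixed $w,\delta>0$,

$$\mathbb P(|Z|+\delta\ge w)\le2\mathbb P(Z+\delta\ge w)\le\mathbb E\big[e^{\delta|Z|};\,|Z|\ge w\big].$$

The probability in question is thus at most $\Psi(v)\,\mathbb E[e^{\delta_0VM}\mid\mathcal E]$. By part 2 this is at most $C\Psi(v)$ when $\delta_0$ is small. ∎

### A.2 The shape of a cluster

The *jet* $\Xi$ at $x$ consists of the values and gradients of $\tilde Z$ and $W$ at $x$.

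**Lemma A.2.** *Suppose that $u\to\infty$, $t=\Psi(u)$, $\nu\to\nu_\infty$, $\Lambda(x)\to\Lambda$, and that the $\mathbf n_l$ converge. There is a measure $\mathsf M_\Lambda$ on families $P=(P_l)_{l\le L}$ of continuous functions $\mathbb R^D\to[0,\infty]$ with the following properties.*

1. *Fix $l$ and $s\ge1$. Given $p_l(x)\le st$, the family of functions $z\mapsto p_{l'}(x+z/u)/t$ converges in law, for locally uniform convergence in the compact space $[0,\infty]$. The limit is $s^{-1}\mathsf M_\Lambda$ restricted to $\{P_l(0)\le s\}$. In the same topology, the family is within $o_{\mathbb P}(1)$ of a function of $\Xi$.*
2. *Under $\mathsf M_\Lambda$, $P$ is the translate by $z_0$ of a family determined by a number $U$ and a mark. The measure of $(U,z_0,\text{mark})$ is the product of Lebesgue measure on $(0,\infty)\times\mathbb R^D$ and a finite measure.*
3. *There are functions $\omega_l,d_l$ of the mark such that, with the profile of $\nu_\infty$,*
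$$\mathrm{Leb}\{z:P_l(z)\le\tau^\mu\}=\tau^{\mu-1}\,\omega_l\,h\big(U/(d_l\tau)\big).$$
*The integral of $\max_ld_l$ over the marks is at most $C$.*

*Proof. Case $\nu_\infty<\infty$.* We may take $\nu$ constant. Then $\Psi(v)$ is asymptotic to a multiple of $v^{-\nu}$. Put $w=uW(x)$, and let $\dot W$ be the $\nu\times D$ Jacobian of $W$ at $x$. The conditioning event is $|w|\le\sqrt\nu\,|Z_l(x)|(s^{1/\nu}+o(1))$, and the density of $w$ is proportional to $e^{-|w|^2/(2u^2)}$.

By Scheffé's lemma, the conditional law of $(w,\tilde Z(x),\dot W)$ converges. The limit is the product of Lebesgue measure in $w$ and the Gaussian law of $(\tilde Z(x),\dot W)$, restricted to the limiting event and normalised. The normalising constant is proportional to $1/s$ and does not depend on $l$.

Locally uniformly, $uW(x+z/u)=w+\dot Wz+o_{\mathbb P}(1)$ and $Z_{l'}(x+z/u)=Z_{l'}(x)+o_{\mathbb P}(1)$. This gives property 1 with

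$$P_{l'}(z)=\bigg(\frac{|w+\dot Wz|}{\sqrt\nu\,|Z_{l'}(x)|}\bigg)^\nu.$$

The matrix $\dot W$ has rank $D$ almost surely. Write $w=w'-\dot Wz_0$ with $w'$ orthogonal to its range, and set $U=(|w'|^2/\nu)^b$. Since $w'$ ranges over a space of dimension $2b$, the image of $dw$ is a constant times $\det(\dot W^T\dot W)^{1/2}\,dU\,dz_0$. This gives property 2, with mark $(\tilde Z(x),\dot W)$.

Finally, $P_l(z)\le\tau^\mu$ if and only if $|\dot W(z-z_0)|^2/\nu\le Z_l(x)^2\tau^{1/b}-U^{1/b}$. As $\mu-1=a/b$, the volume of this ellipsoid has the form stated in property 3. Here $d_l=|Z_l(x)|^{2b}$, and $\omega_l$ is a constant times $|Z_l(x)|^D\det(\dot W^T\dot W)^{-1/2}$. The bound on the integral of $\max_l d_l$ follows from Gaussian moments.

*Case $\nu_\infty=\infty$.* Use $A_l,Q_l,\xi_l$ with $v=u$. By (8) and dominated convergence, $p_l/t$ is a decreasing function of $\xi_l$ that converges locally uniformly to $e^{-\xi_l}$. Under the conditioning, $\xi_l(x)$ is therefore tight. Also $Q_l(x)\to1$ in probability, so $A_l(x)$ is tight. It follows that

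$$\frac{Z_l(x)^2}{u^2}+\frac{u^2|W(x)|^2}{\nu^2}=Q_l(x)+A_l(x)\Big(\frac1{u^2}-\frac1\nu\Big)\to1. \tag{9}$$

The gradients at $x$ are independent of the values there. Hence

$$g=\frac{Z_l(x)}u\nabla Z_l(x)-\frac{u|W(x)|}\nu\dot W^T\mathbf e$$

is asymptotically $N(0,\Lambda)$ and independent of $p_l(x)/t$, which is uniform on $(0,s)$.

We have $\dot W^T\dot W/\nu\to\Lambda$. Apply the Hölder bound on gradients to $Z_l^\perp$, to $\langle\mathbf e,W^\perp\rangle$, and in mean square to the components of $W^\perp$. Then (7) gives, locally uniformly,

$$A_l(x+z/u)=A_l(x)+2g^Tz-z^T\Lambda z+o_{\mathbb P}(1),\qquad Q_l(x+z/u)=1+o_{\mathbb P}(1).$$

So the limit is $P_l(z)=s_0\exp(-g^Tz+z^T\Lambda z/2)$, with $s_0$ uniform on $(0,s)$.

Now let $l'\ne l$. Since $u^2|W|^2/\nu=Z_l^2-A_l$, (9) shows that $|Z_l(x)|\to\infty$. By Assumption 1c, $A_{l'}(x)=A_l(x)+Z_{l'}(x)^2-Z_l(x)^2\to-\infty$ in probability. The other terms of (7) are tight, and so is $Q_{l'}(x+z/u)$. Hence $P_{l'}\equiv\infty$.

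Put $z_0=\Lambda^{-1}g$, $U=s_0e^{-z_0^T\Lambda z_0/2}$ and $\omega=(2\pi)^a(\det\Lambda)^{-1/2}$. Then

$$P_l(z)=U\exp\{(z-z_0)^T\Lambda(z-z_0)/2\},$$

and the measure $ds_0\otimes N(0,\Lambda)$ becomes $\omega^{-1}dU\,dz_0$. Moreover $\mathrm{Leb}\{P_l\le\tau\}=\omega h(U/\tau)$. We take as the mark the index of the finite component, giving each index mass $1/\omega$. That component has $\omega_l=\omega$, the others have $\omega_{l'}=0$, and all $d_l$ equal $1$. ∎

## Appendix B Convergence to the cluster process

### B.1 Proof of Theorem 3.2

We use a Palm coupling, in the spirit of Stein's method for compound Poisson approximation (Barbour et al., 1992).

For $x\in\mathcal V$ let $I(x)=\{l:(l,x)\in\mathcal N\}$. Call $x$ *interior* if $I(x)\ne\emptyset$ and $x$ is further than $u^{-1/2}$ from every $\partial\Omega_l$. By Assumption 1d, the null hypotheses at other points form a fraction $O(u^{-1/2}+\eta)$ of $\mathcal N$.

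Give mass $1/m_0$ to the type $(I(x),\Lambda(x))$ of each interior point. The types lie in a compact set on which $\Lambda$ is invertible. Along a subsequence, these measures converge weakly to some $\pi$ with $\int|I|\,d\pi=1$, and $\nu$, $\lambda$ and the $\mathbf n_l$ converge.

Let $f=\sum_i\theta_i\tau_i^{-\mu}1_{[0,\tau_i^\mu]}$, and choose $s\ge1$ with $s\ge\tau_i^\mu$ for all $i$. By (4), $\lambda/(m_0t)=(\eta u)^D$, so

$$F:=\lambda\sum_i\theta_iR(t\tau_i^\mu)=(\eta u)^D\sum_{(l,x)\in\mathcal N}f(p_l(x)/t).$$

For $\varphi(\theta)=\mathbb Ee^{-\theta F}$ and $0\le\theta\le1$,

$$-\frac{\varphi'(\theta)}\lambda=\frac1{m_0}\sum_{(l,x)\in\mathcal N}s\,\mathbb E\big[f(p_l(x)/t)\,e^{-\theta F}\,\big|\,p_l(x)\le st\big]. \tag{10}$$

The summands are bounded. We find their limit along any sequence of interior points $x$ whose types converge to $(I,\Lambda)$, for $l\in I$.

*Step 1: a coupling.* Each copy of $\epsilon$ decomposes as

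$$\epsilon(y)=\rho(x,y)\epsilon(x)+\nabla_x\rho(x,y)^T\Lambda(x)^{-1}\nabla\epsilon(x)+\text{a field independent of the jet}.$$

Draw $\Xi'$, independently of all the fields, from the law of $\Xi$ given $p_l(x)\le st$. Substitute it for $\Xi$ in this decomposition. The new fields have the conditional law required in (10), and we write $F'$ for the corresponding value of $F$.

Put $r=u^{7/(2q)}$. Split the sums defining $F$ and $F'$ into a near part $|y-x|\le K/u$, a middle part $K/u<|y-x|\le r$, and a far part $|y-x|>r$. By Lemma A.1(1), the thresholds $\Psi^{-1}(st)$ and $\Psi^{-1}(t\tau_i^\mu)$ lie between $u/C$ and $Cu$, and $t\le Cu^{-\nu_0}$. By the definition of $\nu_0$, we have $u^{D-\nu_0}r^D\to0$.

*Step 2: negligible parts.* The near and middle parts of $F$ have mean at most $Cu^Dr^Dt\to0$. By Lemma A.1(3), the middle part of $F'$ has mean at most

$$CK^{D-\nu_0}+Cu^{D-\nu_0}r^D\le C/K+o(1).$$

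*Step 3: the far parts agree.* Measure jets in the Euclidean norm, after dividing the entries that belong to $W$ by $\sqrt\nu$. The norm of $\Xi$ is subgaussian and $\log(1/t)\le Cu^2$. So it exceeds $Cu$ with probability at most $t^3$, and the norm of $\Xi'$ does so with probability at most $t^2$.

Fix a far hypothesis $(l',y)$ and a threshold $v=\Psi^{-1}(t\tau_i^\mu)$. Outside an event of probability $O(t^2)$, both jet norms and $|Z_{l'}(y)|$ are at most $Cu$. The regression coefficients at $y$ are $O(u^{-7/2})$. So the substitution changes $|Z_{l'}(y)|-w$, where $w=v|W(y)|/\sqrt\nu$, by at most $\delta=Cu^{-3/2}$.

The indicator of $|T_{l'}(y)|\ge v$ can then change only if $\big||Z_{l'}(y)|-w\big|\le\delta$ and $w\le Cu$. For such $w$ and a standard Gaussian $Z$, the Mills ratio bound gives

$$\mathbb P\big(\big||Z|-w\big|\le\delta\big)\le C\delta(1+w)e^{\delta w}\,\mathbb P(|Z|\ge w)\le Cu^{-1/2}\,\mathbb P(|Z|\ge w).$$

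Averaging over $W(y)$, the indicator changes with probability $O(u^{-1/2}t+t^2)$. Since $(\eta u)^Dm_0t=\lambda<1$, the far parts of $F$ and $F'$ differ by $o(1)$ in $L^1$.

*Step 4: the near part.* Write $F(P)=\sum_{l'\in I}\int f(P_{l'}(z))\,dz$. The near part of $F'$ is a Riemann sum with mesh $\eta u\to0$. The finite level sets of $P_{l'}$ are Lebesgue null. By Lemma A.2(1), the near part therefore converges in law, jointly with $f(p_l(x)/t)$, to the part of $F(P)$ that comes from $|z|\le K$.

It is also asymptotically independent of $F$, because $\Xi'$ is independent of $F$. By Steps 2 and 3, $F'$ equals $F$ plus this near part, up to an $L^1$ error of $C/K+o(1)$. Letting $K\to\infty$, the summand of (10) is

$$\varphi(\theta)\int f(P_l(0))\,e^{-\theta F(P)}\,d\mathsf M_\Lambda+o(1). \tag{11}$$

*Step 5: identification of the limit.* Sum the integral in (11) over $l\in I$, and integrate first over the translation $z_0$. As $F(P)$ is translation invariant, the result is the integral of $F(P)e^{-\theta F(P)}$ over $U$ and the mark. By Lemma A.2(3),

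$$F(P)=\sum_i\theta_iH(U/\tau_i)/\tau_i,\qquad H(y)=\sum_{l\in I}\omega_lh(y/d_l).$$

Let $\Pi$ be the measure of these functions $H$ when the type has measure $\pi$. By Skorokhod's representation and bounded convergence, (10) and (11) give

$$-\frac{\varphi'(\theta)}{\lambda\varphi(\theta)}\to\iint F(P)e^{-\theta F(P)}\,dU\,d\Pi.$$

The left side is bounded, since $\varphi\ge\exp(-\sum_i\theta_i)$. At $\theta=0$ it equals $\sum_i\theta_i$, which shows that $\iint H(y)\,dy\,d\Pi=1$. So $\Pi$ is a cluster measure. Integrating over $\theta\in[0,1]$ gives (5). The last two statements of the theorem follow from the marks found in the proof of Lemma A.2. ∎

### B.2 Crossings occur only near the level $t$

We use the two-function form of Gaussian hypercontractivity (Nelson, 1973). If standard Gaussian vectors $G,G'$ are jointly Gaussian with cross-covariance $\rho$ times the identity, then

$$\mathbb P(G\in B,\,G'\in B')\le\{\mathbb P(G\in B)\,\mathbb P(G'\in B')\}^{1/(1+|\rho|)}. \tag{12}$$

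**Lemma B.1.** *Suppose that Assumption 1 and (4) hold, with $\limsup\lambda<1$. Put $\gamma=1-D/\nu_0>0$. For every fixed $K>1$,*

$$\mathbb P\big(\lambda R(t')\ge1\text{ for some }t'\notin[t/K,Kt]\big)\le\lambda\big(CK^{-\gamma}+o(1)\big).$$

*Proof. Low levels.* A crossing below $t/K$ requires a null statistic to exceed $v=\Psi^{-1}(t/K)$ in absolute value. By Lemma A.1(1), $v\le CK^{1/\nu_0}u$. By Assumption 1d, the $1$-neighbourhood of $\Omega_l$ has measure at most $C\,\mathrm{Vol}$. A maximal $\delta_0/v$-separated set of its null voxels thus has at most $C\,\mathrm{Vol}\,v^D$ points. By Lemma A.1(4), the probability is at most $C\,\mathrm{Vol}\,v^Dt/K\le C\lambda K^{-\gamma}$.

*A variance bound.* Let $t\le t'<1$ and $v=\max(1,\Psi^{-1}(t'))\le u$. Expand $\operatorname{Var}N(t')$ as a sum over pairs. By Lemma A.1(3), the pairs within distance $v^{2/q}$ contribute at most

$$Cm_0t'\eta^{-D}\big(v^{-D}+v^{2D/q-\nu_0}\big)\le Cm_0t'(\eta v)^{-D}.$$

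When $v=1$ this follows by simply counting the pairs.

The remaining pairs have $|\rho|\log(1/t')\le C$. By (12), applied to the vectors $(\tilde Z,W)$ at the two points, each has covariance at most $Ct'^2|\rho|\log(1/t')$. Splitting at distance $\mathrm{Vol}^{1/(q+D)}$ shows that the average of $|\rho|$ over all pairs is at most $C\,\mathrm{Vol}^{-q'}$, where $q'=q/(q+D)$.

Lemma A.1(1) gives $(u/v)^{\nu_0}\le Ct'/t$, and so $\mathrm{Vol}\,v^Dt'\ge\lambda(t'/t)^\gamma/C$. Altogether,

$$\operatorname{Var}R(t')\le C\lambda^{-1}(t/t')^\gamma+C\,\mathrm{Vol}^{-q'}\log(1/t).$$

*High levels.* Fix $\vartheta>1$ such that $\lambda\vartheta^2\le1$ eventually. A crossing in $[Kt,\lambda]$ forces $R(t')\ge1/(\lambda\vartheta)$ at one of the $O(\log(1/t))$ levels $t'=Kt\vartheta^i\le\lambda\vartheta$, $i\ge0$. By Chebyshev's inequality, the total probability is at most

$$C\lambda K^{-\gamma}+C\lambda\cdot\lambda\,\mathrm{Vol}^{-q'}\log^2(1/t).$$

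The second term is $o(\lambda)$, because $\lambda\,\mathrm{Vol}^{-q'}\le(\lambda/\mathrm{Vol})^{q'}=(u^Dt)^{q'}\le Ct^{\gamma q'}$. ∎

## Appendix C Proofs for the main text

### C.1 Proof of Theorem 3.3

We use two classical facts.

- **The ballot theorem** (Takács, 1967). If $S$ is a compound Poisson process with non-negative jumps and $\mathbb ES_1<\ell$, then $\mathbb P(S_\tau>\ell\tau\text{ for some }\tau)=\mathbb ES_1/\ell$.
- **The Mecke equation** (Last and Penrose, 2017, Theorem 4.1). For a Poisson process $\Phi$ with intensity $\mathsf m$ and any $\phi\ge0$, we have $\mathbb E\sum_{z\in\Phi}\phi(z,\Phi)=\int\mathbb E\,\phi(z,\Phi\cup\{z\})\,\mathsf m(dz)$.

*Lower bound.* If $H=\omega h(\cdot/d)$, then $H(U/\tau)\ge\omega h(y_0)1\{U\le y_0d\tau\}$. Summing over the points, $\mathcal X$ dominates a compound Poisson process with mean $y_0h(y_0)\tau=\kappa\tau$. The ballot theorem with $\ell=1/\lambda$ gives the claim.

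*Upper bound, step 1: the occupation measure.* Finitely many points contribute to $\mathcal X$ on bounded intervals. So $\mathcal X$ is non-decreasing, locally absolutely continuous and zero near the origin.

For fixed $\tau$, the points $(U_i/\tau,H_i)$ have intensity $\tau\,\mathrm{Leb}\otimes\Pi$. Thus $\mathcal X(\tau)$ has the law of $S_\tau$, for a single compound Poisson process $S$ with $\mathbb ES_1=1$.

Let $\ell>1$. The process $\ell\tau-S_\tau$ tends to infinity and has no upward jumps, so it hits every level $z>0$. By the strong Markov property and the ballot theorem, after each upcrossing of $z$ it falls below $z$ again with probability $1/\ell$. It therefore makes $\ell/(\ell-1)$ upcrossings on average, each at speed $\ell$. Expected occupation times depend only on the marginal laws, so for every Borel set $B\subset(0,\infty)$,

$$\int_0^\infty\mathbb P\big(\ell\tau-\mathcal X(\tau)\in B\big)\,d\tau=\frac{\mathrm{Leb}(B)}{\ell-1}. \tag{13}$$

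Also $\mathcal R(\tau)\to1$ in probability, so $\limsup_\tau(\ell\tau-\mathcal X(\tau))=\infty$ almost surely.

*Step 2: occupation before a crossing.* Fix $1<\ell_1<\ell_2$. Put $\mathcal R^*(\tau)=\sup_{\tau'\le\tau}\mathcal R(\tau')$ and $p=\mathbb P(\sup\mathcal R>\ell_2)$.

Let $\ell\in[\ell_1,\ell_2]$. At a time when $\mathcal R>\ell_2$, the process $\ell\tau-\mathcal X(\tau)$ is negative. It later climbs through all of $(0,\infty)$ at speed at most $\ell$, and so spends time at least $\mathrm{Leb}(B)/\ell$ in $B$. Subtracting this from (13), for bounded $B$,

$$\int_0^\infty\mathbb P\big(\ell\tau-\mathcal X(\tau)\in B,\ \mathcal R^*(\tau)\le\ell_2\big)\,d\tau\le\Big(\frac1{\ell-1}-\frac p\ell\Big)\mathrm{Leb}(B). \tag{14}$$

Define

$$\mathcal I(z)=\int_0^\infty\mathbb P\big(\mathcal R(\tau)+z/\tau\in[\ell_1,\ell_2],\ \mathcal R^*(\tau)\le\ell_2\big)\,\frac{d\tau}\tau.$$

The substitution $z=\ell\tau-\mathcal X(\tau)$ shows that $\int_B\mathcal I(z)\,dz$ is the integral over $\ell\in[\ell_1,\ell_2]$ of the left side of (14). Hence, for almost every $z>0$,

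$$\mathcal I(z)\le\int_{\ell_1}^{\ell_2}\Big(\frac1{\ell-1}-\frac p\ell\Big)d\ell. \tag{15}$$

*Step 3: counting the ascent.* If $\mathcal R$ exceeds $\ell_2$, it must rise from $\ell_1$ to $\ell_2$ while $\mathcal R^*\le\ell_2$. Therefore

$$(\ell_2-\ell_1)\,p\le\mathbb E\int_0^\infty\mathcal R'(\tau)_+\,1\big\{\mathcal R(\tau)\in[\ell_1,\ell_2],\ \mathcal R^*(\tau)\le\ell_2\big\}\,d\tau.$$

Write $\psi_H(y)=yH(y)$. Then $\mathcal R(\tau)=\sum_i\psi_{H_i}(U_i/\tau)/U_i$, and so

$$\mathcal R'(\tau)_+\le\tau^{-2}\sum_i\psi_{H_i}'(U_i/\tau)_-,$$

where the subscript denotes the negative part. Adding a point $(U,H)$ adds $H(U/\tau)/\tau$ to $\mathcal R(\tau)$ and cannot decrease $\mathcal R^*(\tau)$. The Mecke equation and the substitution $U=\tau y$ now give

$$(\ell_2-\ell_1)\,p\le\iint\psi_H'(y)_-\,\mathcal I(H(y))\,dy\,d\Pi.$$

Where $H$ is positive, it is smooth with a negative derivative except at finitely many points. So (15) applies at $z=H(y)$ for almost every such $y$. Elsewhere $\psi_H'=0$ almost everywhere.

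The total decrease of $yh(y)$ is $\kappa$. Hence $\int\psi_H'(y)_-\,dy\le\kappa\sum_l\omega_ld_l$, and the right side has $\Pi$-integral $\kappa$. Dividing by $\ell_2-\ell_1$ and letting $\ell_1\uparrow\ell_2$, we obtain

$$p\le\kappa\Big(\frac1{\ell_2-1}-\frac p{\ell_2}\Big).$$

Solve for $p$ and let $\ell_2\uparrow1/\lambda$. ∎

### C.2 Proof of Theorem 4.1

On a fixed lattice, $J(\lambda)$ and $\Psi^{-1}(\lambda/m_0)$ converge as $\nu\to\infty$ to their values at $\nu=\infty$. So a model with $\nu=\infty$ can be replaced by one with a sufficiently large finite $\nu$.

Let $u_B=\Psi^{-1}(\lambda/m_0)$. As $\lambda/m_0\le\lambda/\mathrm{Vol}\to0$, we have $u_B\to\infty$. Eventually the function $\mathrm{Vol}\,v^D\Psi(v)$ exceeds $\lambda$ at $v=1$ and equals $\lambda(\eta u_B)^D<\lambda$ at $v=u_B$. So it equals $\lambda$ at some $u\in[1,u_B]$. Then $\eta u\to0$, and $u\to\infty$ because $\Psi(u)\le\lambda/\mathrm{Vol}$. This gives (4).

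It suffices to prove the bounds along the subsequences of Theorem 3.2. Fix $\vartheta>1$, let $K$ be a power of $\vartheta$, and let $R_{\max}$ be the maximum of $R$ over the levels $t\vartheta^i\in[t/K,Kt]$, $i\in\mathbb Z$. By (2), the monotonicity of $N$ and Lemma B.1,

$$\mathbb P(\lambda R_{\max}>1)\le J(\lambda)\le\mathbb P(\lambda R_{\max}\ge1/\vartheta)+\lambda\big(CK^{-\gamma}+o(1)\big). \tag{16}$$

*Case $\lambda_\infty>0$.* Apply (5) and the portmanteau theorem to (16). Then let $K\to\infty$ and $\vartheta\downarrow1$. As $\mathcal R$ is continuous,

$$\mathbb P(\sup\mathcal R>1/\lambda_\infty)\le\liminf J(\lambda)\le\limsup J(\lambda)\le\mathbb P(\sup\mathcal R\ge1/\lambda_\infty). \tag{17}$$

Both bounds now follow from Theorem 3.3.

*Case $\lambda_\infty=0$.* Write the levels as $t\tau_i^\mu$. Let $\mathsf m$ be $\lambda^{-1}$ times the law of the vector $(\lambda R(t\tau_i^\mu))_i$. Let $\mathsf m_\infty$ be the image of $\mathrm{Leb}\otimes\Pi$ under $(H(U/\tau_i)/\tau_i)_i$. Since $\lambda\to0$, (5) says that

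$$\int(1-e^{-\langle\theta,z\rangle})\,\mathsf m(dz)\to\int(1-e^{-\langle\theta,z\rangle})\,\mathsf m_\infty(dz)$$

for all vectors $\theta\ge0$. Subtract this relation at $\theta$ from the one at $\theta+(1,\dots,1)$. This shows that the finite measures $(1-e^{-\sum_iz_i})\,\mathsf m(dz)$ have converging Laplace transforms, and so converge weakly. The portmanteau theorem thus applies to $\mathsf m$ on sets bounded away from the origin.

Divide (16) by $\lambda$ and take limits as before. Since $\sup_\tau H(U/\tau)/\tau=\max\psi_H/U$, we get

$$J(\lambda)/\lambda\to\int\max\psi_H\,d\Pi.$$

This is at most $\kappa$, with equality when $\Pi$ is simple. ∎

### C.3 Proof of Theorem 4.2

If $\Pi$ is a mass $1/\omega$ at $\omega h$, then changing $\omega$ only rescales time in $\mathcal R$. So we may take $\mathcal R(\tau)=\tau^{-1}\sum_ih(\Gamma_i/\tau)$ in (17). Convergence and continuity follow once we show that $\sup\mathcal R$ has no atom in $(1,\infty)$.

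The value $\mathcal R(\tau)$ is the average of $|\{i:\Gamma_i\le\tau y\}|/(\tau y)$ with respect to the probability density $-yh'(y)$. By the strong law and dominated convergence, $\mathcal R(\tau)\to1$ almost surely. A supremum above $1$ is therefore attained, at some $\tau>\Gamma_1$, and it increases strictly if $\Gamma_1$ is lowered. Given the other points, $\Gamma_1$ is uniform on $(0,\Gamma_2)$, so there is no atom.

Finally, $G_D(\lambda)$ is the probability that $\sum_ih(U_i/\tau)\ge\tau$ for some $\tau>0$, when the $U_i$ have rate $\lambda$. Superposing independent processes and using Theorem 3.3 gives $1-G_D(\lambda+\delta)\le(1-G_D(\lambda))(1-\kappa_{D,\infty}\delta)$. This proves strict monotonicity. ∎

### C.4 Proof of Corollary 4.3

By Theorem 4.1, with probability at least $1-\alpha-o(1)$ we have $p_{(k:\mathcal N)}>\lambda_\alpha k/m_0$ for all $k\le m_0$. On this event we argue as in Goeman et al. (2019). Since $p_{(m-m_0+k)}\ge p_{(k:\mathcal N)}$, we have $\hat m\ge m_0$. So for each $k$, at most $k-1$ null $p$-values satisfy $\hat m\,p\le\lambda_\alpha k$. This gives $|S\cap\mathcal N|\le\overline V_{\lambda_\alpha}(S)$ for every $S$. ∎

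### C.5 Proof of Corollary 4.4

Fix one model. By Theorem 3.2 of Davenport et al. (2022), given almost any sequence of data, the bootstrap statistics converge in law as $n\to\infty$ to the Gaussian vector $(Z_l(x))_{(l,x)\in\mathcal H}$. The bootstrap distribution function of $\min_kmp_{(k)}/k$ therefore converges pointwise to the continuous function $J$ of the model with $\nu=\infty$ and $\mathcal N=\mathcal H$.

We may take $\delta$ small. By Theorem 4.1, all but finitely many of the models satisfy $J(\lambda_\alpha-\delta)<\alpha<J(\alpha/\kappa+\delta)$. The same inequalities then hold for the empirical bootstrap distribution function, with probability tending to one. They place its $\alpha$-quantile in the stated interval. For the last statement, use Theorem 4.2 in place of Theorem 4.1. ∎

### C.6 Proof of Proposition 4.5

Let $h$ be the profile for $\nu=\infty$ and put $s=h(y_0)$. Set

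$$t=\frac{\lambda k}{ms},\qquad u=\Psi^{-1}(t),\qquad\eta=\frac{(s/k)^{1/D}}u.$$

Place the cube in $\eta\mathbb Z^D$ and take $\rho(x,y)=e^{-\pi|x-y|^2}$. In voxel units, this is a choice of bandwidth.

Then (4) holds, and $\mathrm{Vol}=\lambda/(u^Dt)\to\infty$. Assumption 1 holds with $\nu_0=D+1$. Lemma A.1(1) gives $\eta\Psi^{-1}(\lambda/m)\le Ck^{1/(D+1)-1/D}\to0$, so Assumption 2 holds as well.

Here $\Lambda$ is $2\pi$ times the identity, so $\omega=1$ in Theorem 3.2. Hence $N(\lambda k/m)/k=\lambda R(ts)$ converges in law to $s^{-1}\sum_ih(U_i/s)$, where the $U_i$ have rate $\lambda$. The limit exceeds $1$ as soon as some $U_i<sy_0=\kappa_{D,\infty}$. This event has probability $1-e^{-\kappa_{D,\infty}\lambda}$. ∎

## References

Aldous, D. (1989). *Probability Approximations via the Poisson Clumping Heuristic*. Springer.

Barbour, A. D., Chen, L. H. Y. and Loh, W.-L. (1992). Compound Poisson approximation for nonnegative random variables via Stein's method. *Ann. Probab.* 20.

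Berman, S. M. (1992). *Sojourns and Extremes of Stochastic Processes*. Wadsworth & Brooks/Cole.

Blain, A., Thirion, B. and Neuvial, P. (2022). Notip: non-parametric true discovery proportion control for brain imaging. *NeuroImage* 260.

Blanchard, G., Neuvial, P. and Roquain, E. (2020). Post hoc confidence bounds on false positives using reference families. *Ann. Statist.* 48.

Cao, J. (1999). The size of the connected components of excursion sets of $\chi^2$, $t$ and $F$ fields. *Adv. Appl. Probab.* 31.

Cheng, D., He, Z. and Shi, H. (2026). Distributions for the extent and mass of high excursion clusters of smooth Gaussian random fields. arXiv:2612.00704.

Clarke, S. and Hall, P. (2009). Robustness of multiple testing procedures against dependence. *Ann. Statist.* 37.

Davenport, S., Thirion, B. and Neuvial, P. (2022). FDP control in multivariate linear models using the bootstrap. arXiv:2208.13724.

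Finner, H., Dickhaus, T. and Roters, M. (2007). Dependency and false discovery rate: asymptotics. *Ann. Statist.* 35.

Friston, K. J., Worsley, K. J., Frackowiak, R. S. J., Mazziotta, J. C. and Evans, A. C. (1994). Assessing the significance of focal activations using their spatial extent. *Hum. Brain Mapp.* 1.

Goeman, J. J., Meijer, R. J., Krebs, T. J. P. and Solari, A. (2019). Simultaneous control of all false discovery proportions in large-scale multiple hypothesis testing. *Biometrika* 106.

Goeman, J. J. and Solari, A. (2011). Multiple testing for exploratory research. *Statist. Sci.* 26.

Hemerik, J., Solari, A. and Goeman, J. J. (2019). Permutation-based simultaneous confidence bounds for the false discovery proportion. *Biometrika* 106.

Last, G. and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.

Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* 12.

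Perone Pacifico, M., Genovese, C., Verdinelli, I. and Wasserman, L. (2004). False discovery control for random fields. *J. Amer. Statist. Assoc.* 99.

Rosenblatt, J. D., Finos, L., Weeda, W. D., Solari, A. and Goeman, J. J. (2018). All-resolutions inference for brain imaging. *NeuroImage* 181.

Simes, R. J. (1986). An improved Bonferroni procedure for multiple tests of significance. *Biometrika* 73.

Takács, L. (1967). *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley.

Telschow, F. J. E. and Davenport, S. (2023). Precise FWER control for Gaussian related fields: riding the SuRF to continuous land, Part 1. Preprint.

Wei, Z. (2026). Uniform FDR consistency of the Benjamini–Hochberg procedure under Gaussian dependence. arXiv:2611.40273.

Worsley, K. J. (1994). Local maxima and the expected Euler characteristic of excursion sets of $\chi^2$, $F$ and $t$ fields. *Adv. Appl. Probab.* 26.

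Zhang, X. (2026). Exact Simes inequalities for two-sided Gaussian tests. arXiv:2611.02513.
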